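\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathrm{E}}

\title{A short convergence proof for block sampling\\ Kaczmarz-Motzkin methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first block sampling Kaczmarz-Motzkin method of Zhang and Li solves a consistent linear system by projecting onto equations whose residuals reach a randomly sampled threshold. Its known convergence bound comes from averaging the progress of a step over all samples. We show that the averaging is unnecessary. Whichever block is drawn, it contains a possible block that consists of most violated equations only, and one operator norm inequality on this smaller block gives the bound for every realization. As first printed, the bound has a random block on its right-hand side. We evaluate it at the worst possible block, as its authors later did, and treat the other readings by separate proofs and counterexamples. The same inequality also handles their second method.
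\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{m\times n}$ be nonzero, and let $b\in\mathbb{R}^m$ be such that the linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
is consistent. We seek its least-norm solution $x_\star=A^\dagger b$. The Kaczmarz method \cite{Kac} projects onto one equation of \eqref{sys} at a time, and Strohmer and Vershynin \cite{SV} showed that a random choice of the equation gives a linear rate in expectation. The Motzkin method \cite{Agmon,MS} takes a most violated equation instead; its rate is studied in \cite{Nutini,HN}.

De Loera, Haddock and Needell \cite{DHN} joined the two rules in the sampling Kaczmarz-Motzkin method, which takes the most violated equation in a random sample of size $\beta$. Haddock and Ma \cite{HM} bounded its rate through a dynamic range $\xi_k$ of the residual, recalled in \eqref{xi} below. Zhang and Li \cite{ZL} then gave two block versions, BSKM1 and BSKM2. Their main theorem\footnote{Our statement numbers for \cite{ZL}, and our comments on that paper, refer to its arXiv version.} \cite[Theorem 1]{ZL} asserts that BSKM1, started in the row space of $A$, converges linearly in expectation to $x_\star$, with
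\begin{equation}\label{printed}
\E\|x_{k+1}-x_\star\|_2^2\le\rho_k(\I_k)\,\|x_k-x_\star\|_2^2,
\qquad
\rho_k(K)=1-\frac{\beta}{\xi_k}\frac{|K|}{m}\frac{\lambda_{\min}(A^TA)}{\lambda_{\max}(A_K^TA_K)},
\end{equation}
where $\I_k$ is the block used at step $k$. This block depends on the sample over which the expectation is taken, so \eqref{printed} needs an interpretation. When the same authors restate the bound in \cite[Remark 4]{ZL2}, they treat the block size as fixed and use the worst block. We also use the worst block, but let the size vary. With the drawn block on the right, \eqref{printed} is false (Example \ref{ex:drawn}).

The proofs in \cite{ZL,ZL2} estimate a step through the spectrum of $A_{\I_k}^\dagger$, compare each residual in the block with a random threshold, and average over the samples. Our proof omits these three steps, and it gives the bound for every realization. It draws on two earlier ideas. Zhang and Li \cite[Remarks 1 and 4]{ZL}, following a comparison in \cite{HM}, noted that a BSKM1 step is at least as good as a Motzkin step. Su, Han, Zeng and Xie \cite{SHZX} removed the expectation from the analysis of the greedy randomized Kaczmarz method by bounding the progress uniformly. What we add is that the most violated rows alone yield the whole block factor in \eqref{printed}.

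Section \ref{sec2} fixes notation and proves the one inequality we need. Sections \ref{sec3} and \ref{sec4} apply it to BSKM1 and BSKM2. The examples in Section \ref{sec5} show the limits of the results.

\section{Notation and preliminaries}\label{sec2}
We write $[m]=\{1,\dots,m\}$, $A_{(i)}$ for the $i$-th row of $A$, $\mathrm{R}(A^T)$ for its row space, and $\alpha=\max_i\|A_{(i)}\|_2^2$. A subscript $K\subseteq[m]$ restricts a matrix or vector to the rows in $K$, so that $\|A_K\|_2^2=\lambda_{\max}(A_K^TA_K)$. As in \cite{ZL}, $\lambda_{\min}$ is the smallest \emph{positive} eigenvalue. Expectation conditional on the first $k$ steps is denoted by $\E_k$. At step $k$ we put
\[
e_k=x_k-x_\star,\qquad r=b-Ax_k=-Ae_k,\qquad \Delta_k=\|e_k\|_2^2-\|e_{k+1}\|_2^2 .
\]

Both methods start from $x_0\in\mathrm{R}(A^T)$ and take steps $A_\I^\dagger r_\I\in\mathrm{R}(A^T)$. Hence $e_k\in\mathrm{R}(A^T)$, and
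\begin{equation}\label{ray}
\|r\|_2^2\ge\lambda_{\min}(A^TA)\|e_k\|_2^2 .
\end{equation}
An iterate equal to $x_\star$ never moves again. In statements about one step we therefore assume $e_k\neq0$, and so $r\ne0$.

The following lemma is the usual Pythagorean step for block projections (see, e.g., \cite{NT}), tested on a part of the block.

\begin{lemma}\label{lem}
If $x_{k+1}=x_k+A_\I^\dagger r_\I$, then $\|A_K\|_2^2\,\Delta_k\ge\|r_K\|_2^2$ for every nonempty $K\subseteq\I$.
\end{lemma}

\begin{proof}
Let $P=A_\I^\dagger A_\I$, the orthogonal projector onto the span of the rows of $A_\I$. Since $e_{k+1}=e_k-Pe_k$, we have $\Delta_k=\|Pe_k\|_2^2$. Since $A_K=A_KP$, we have $\|r_K\|_2=\|A_KPe_k\|_2\le\|A_K\|_2\|Pe_k\|_2$.
\end{proof}

\section{Convergence of the first block sampling Kaczmarz-Motzkin method}\label{sec3}
Algorithm \ref{alg1} recalls the method. Ties in the choice of $t_k$ are broken by any fixed rule.

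\begin{algorithm}[ht]
\caption{Step $k$ of the BSKM1 method \cite{ZL}, with parameter $\beta\in[m]$}\label{alg1}
\begin{enumerate}
\item Draw a uniformly random $\beta$-element subset $\tau_k$ of $[m]$.
\item Let $t_k$ maximize $r_i^2$ over $i\in\tau_k$, and put $\delta_k=r_{t_k}^2$.
\item Form the block $\I_k=\{i\in[m]\setminus\tau_k: r_i^2\ge\delta_k\}\cup\{t_k\}$.
\item Put $x_{k+1}=x_k+A_{\I_k}^\dagger r_{\I_k}$.
\end{enumerate}
\end{algorithm}

Let $\B_k$ be the family of \emph{possible blocks}, that is, the values that $\I_k$ can take given $x_k$. The dynamic range is
\begin{equation}\label{xi}
\xi_k=\frac{\sum_{|\tau|=\beta}\|r_\tau\|_2^2}{\sum_{|\tau|=\beta}\|r_\tau\|_\infty^2}.
\end{equation}

\begin{remark}
Both $\B_k$ and $\xi_k$ are determined by $x_k$. Every $K\in\B_k$ contains an index $i$ with $|r_i|=\|r\|_\infty>0$, either $t_k$ or one outside the sample. Thus $A_K\ne0$, and $\rho_k(K)$ is well defined.
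\end{remark}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $x_0\in\mathrm{R}(A^T)$. For every realization of the samples, the BSKM1 iterates satisfy
\begin{equation}\label{bound}
\|x_{k+1}-x_\star\|_2^2\le
\max_{K\in\B_k}\left(1-\frac{\beta}{\xi_k}\frac{|K|}{m}\frac{\lambda_{\min}(A^TA)}{\lambda_{\max}(A_K^TA_K)}\right)\|x_k-x_\star\|_2^2,
\end{equation}
and the maximum is at most $1-\lambda_{\min}(A^TA)/(m\alpha)<1$. In particular, $\E_k\|x_{k+1}-x_\star\|_2^2$ obeys the same bound, and $x_k$ converges linearly to $x_\star=A^\dagger b$, both surely and in expectation.
\end{theorem}

\begin{proof}
Let $M=\{i:|r_i|=\|r\|_\infty\}$. A sample that meets $M$ produces a block contained in $M$, and a sample that misses $M$ produces a block containing $M$. Samples of the first kind exist. So in either case $\I_k$ contains some $K\in\B_k$ with $K\subseteq M$.

Each index lies in a fraction $\beta/m$ of the sets $\tau$ in \eqref{xi}, and $\|r_\tau\|_\infty\le\|r\|_\infty$. Hence $\xi_k\ge\frac{\beta}{m}\|r\|_2^2/\|r\|_\infty^2$. By Lemma \ref{lem} and \eqref{ray},
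\[
\|A_K\|_2^2\,\Delta_k\ \ge\ |K|\,\|r\|_\infty^2\ \ge\ \frac{\beta}{\xi_k}\frac{|K|}{m}\|r\|_2^2\ \ge\ \frac{\beta}{\xi_k}\frac{|K|}{m}\lambda_{\min}(A^TA)\|e_k\|_2^2 .
\]
This says that $\|e_{k+1}\|_2^2\le\rho_k(K)\|e_k\|_2^2$, which gives \eqref{bound}. The estimate of the maximum holds because $\xi_k\le\beta$ and, for every $K$, $\|A_K\|_2^2\le\|A_K\|_F^2\le|K|\alpha$.
\end{proof}

\begin{remark}
The proof shares with \cite{ZL} the Pythagorean identity, inequality \eqref{ray}, and the fraction $\beta/m$, which already appears in \cite{HM}. It needs neither the spectrum of a pseudoinverse nor the expected progress of a step, nor the interlacing theorem that \cite{ZL} invokes to show that the factor is below $1$. The law of $\tau_k$ is never used, so \eqref{bound} holds however the samples are chosen. If the largest residual is attained only once, then $K$ is a single row and the norm inequality in Lemma \ref{lem} is Cauchy-Schwarz.
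\end{remark}

One may wish to keep the drawn block in \eqref{printed}. To do so, one can move its contribution under the expectation on the left, drop the expectation, or average the right-hand side as well. The next proposition, which Theorem \ref{main} does not need, covers these three readings. Examples \ref{ex:drawn} and \ref{ex:avg} show that the hypotheses in (ii) and (iii) cannot be dropped.

\begin{proposition}\label{prop}
Let $x_0\in\mathrm{R}(A^T)$. The BSKM1 iterates have the following properties.
\begin{enumerate}
\item[(i)] $\displaystyle \E_k\!\left[\frac{\lambda_{\max}(A_{\I_k}^TA_{\I_k})}{|\I_k|}\,\Delta_k\right]\ge\frac{\beta\,\lambda_{\min}(A^TA)}{\xi_k\,m}\|e_k\|_2^2$.
\item[(ii)] Whenever $|\I_k|\le m/\beta$, we have $\|e_{k+1}\|_2^2\le\rho_k(\I_k)\|e_k\|_2^2$.
\item[(iii)] If the $m-\beta+1$ largest of $|r_1|,\dots,|r_m|$ are distinct, then $\E_k\|e_{k+1}\|_2^2\le\E_k[\rho_k(\I_k)]\,\|e_k\|_2^2$.
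\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{xi}, the mean threshold is $\mu=\E_k\delta_k=\beta\|r\|_2^2/(m\xi_k)$. By Lemma \ref{lem} with $K=\I_k$, the bracket in (i) is at least $\delta_k$, so (i) follows from \eqref{ray}. The same three facts give
\begin{equation}\label{excess}
\|e_{k+1}\|_2^2\le\rho_k(\I_k)\|e_k\|_2^2-\frac{f(\I_k)}{\|A_{\I_k}\|_2^2},
\qquad\text{where } f(K)=\sum_{i\in K}(r_i^2-\mu).
\end{equation}

For (ii), let $p_i$ be the fraction of all samples whose selected index is $i$. Then $p_i\le\beta/m\le1/|\I_k|$. Since $r_i^2-\delta_k$ is nonnegative on $\I_k$ and nonpositive elsewhere,
\[
\mu-\delta_k=\sum_{i=1}^m p_i(r_i^2-\delta_k)\le\frac1{|\I_k|}\sum_{i\in\I_k}(r_i^2-\delta_k).
\]
Thus $f(\I_k)\ge0$, and \eqref{excess} gives (ii).

For (iii), number the rows so that $r_1^2\ge\dots\ge r_m^2$. A tie for $t_k$ can occur only in the sample $\{m-\beta+1,\dots,m\}$, and we let its selected row come first among the tied ones. Then $\I_k=[S]$ with $S=\min\tau_k$. The term $i=S$ of $f([S])$ has mean zero. The pairs $(\tau,i)$ with $i<\min\tau$ correspond bijectively to the $(\beta+1)$-sets $\sigma=\tau\cup\{i\}$. Therefore
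\[
\binom m\beta\,\E_k f([S])=\sum_{|\sigma|=\beta+1}\bigl(\|r_\sigma\|_\infty^2-\mu\bigr)\ge0,
\]
because deleting a random element of a uniform $\sigma$ leaves a uniform $\beta$-set and cannot increase the maximum. (The sum is empty if $\beta=m$.)

Now $f([s])/s$ is nonincreasing and $f([1])\ge0$, so there is $s_0\in[m]$ such that $f([s])\ge0$ exactly when $s\le s_0$. As $\|A_{[s]}\|_2$ is nondecreasing, we get $f([s])/\|A_{[s]}\|_2^2\ge f([s])/\|A_{[s_0]}\|_2^2$ for all $s$. So the fraction in \eqref{excess} has nonnegative mean, which proves (iii).
\end{proof}

\section{Convergence of the second block sampling Kaczmarz-Motzkin method}\label{sec4}
The second method, recalled in Algorithm \ref{alg2}, takes one row from each of $\eta$ disjoint samples.

\begin{algorithm}[ht]
\caption{Step $k$ of the BSKM2 method \cite{ZL}, with sizes $\beta_j\ge1$ and $\beta_1+\dots+\beta_\eta\le m$}\label{alg2}
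\begin{enumerate}
\item For $j=1,\dots,\eta$, draw a uniformly random set $\tau_j$ of $\beta_j$ indices not yet drawn in this step, and let $t_j$ maximize $r_i^2$ over $i\in\tau_j$.
\item Form the block $\J_k=\{t_1,\dots,t_\eta\}$.
\item Put $x_{k+1}=x_k+A_{\J_k}^\dagger r_{\J_k}$.
\end{enumerate}
\end{algorithm}

Lemma \ref{lem} also yields the two assertions of \cite[Theorem 2]{ZL}. The second needs a range condition, which is used but not stated there. It is false without that condition (Example \ref{ex:two}).

\begin{theorem}\label{second}
Let $x_0\in\mathrm{R}(A^T)$. The BSKM2 iterates converge linearly in expectation to $x_\star$, with
\[
\E_k\|e_{k+1}\|_2^2\le\left(1-\frac{\lambda_{\min}(A^TA)}{m\alpha}\right)\|e_k\|_2^2 .
\]
Moreover, let $h$ minimize $\|r_{\tau_j}\|_\infty$ over $j\in[\eta]$. Whenever $e_k\in\mathrm{R}(A_{\tau_h}^T)$, in particular whenever $A_{\tau_h}$ has the same rank as $A$,
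\begin{equation}\label{bound2}
\|e_{k+1}\|_2^2\le\left(1-\frac{\eta\,\lambda_{\min}(A_{\tau_h}^TA_{\tau_h})}{|\tau_h|\,\lambda_{\max}(A_{\J_k}^TA_{\J_k})}\right)\|e_k\|_2^2 .
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem} with $K=\{t_1\}$ gives $\alpha\Delta_k\ge\|r_{\tau_1}\|_\infty^2\ge\|r_{\tau_1}\|_2^2/\beta_1$. The last quantity has mean $\|r\|_2^2/m$, so the first claim follows from \eqref{ray}. With $K=\J_k$ the lemma gives
\[
\|A_{\J_k}\|_2^2\,\Delta_k\ge\sum_{j=1}^\eta\|r_{\tau_j}\|_\infty^2\ge\eta\|r_{\tau_h}\|_\infty^2\ge\frac{\eta}{|\tau_h|}\|A_{\tau_h}e_k\|_2^2 .
\]
Under the range condition, $\|A_{\tau_h}e_k\|_2^2\ge\lambda_{\min}(A_{\tau_h}^TA_{\tau_h})\|e_k\|_2^2>0$, and \eqref{bound2} follows.
\end{proof}

\section{Numerical examples}\label{sec5}
The examples below can be checked by hand. In each of them $b=0$, so $x_\star=0$.

\begin{example}[The bound \eqref{bound} is attained]
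Let $A$ be the $m\times m$ identity and $x_0=(1,\dots,1)^T$. Then $\xi_0=\beta$, and every possible block has $m-\beta+1$ elements. At $k=0$, both sides of \eqref{bound} equal $\beta-1$.
\end{example}

\begin{example}[The drawn block]\label{ex:drawn}
Let $n=1$, $A=(1,\varepsilon,\dots,\varepsilon^{m-1})^T$ with $0<\varepsilon<1$, and $x_0=1$. The possible blocks are $[s]$ for $1\le s\le m-\beta+1$. As $\varepsilon\to0$, the number $\xi_0$ and both eigenvalues in $\rho_0([s])$ tend to $1$, so $\rho_0([s])\to1-\beta s/m$. For small $\varepsilon$, the factor is therefore negative for every possible block with $s>m/\beta$. Such blocks exist whenever $1<\beta<m$, since $\beta(m-\beta+1)-m=(\beta-1)(m-\beta)$. Thus \eqref{printed} fails for the drawn block, with or without the expectation on the left, and the limit $m/\beta$ in Proposition \ref{prop}(ii) is optimal.
\end{example}

\begin{example}[The averaged factor with ties]\label{ex:avg}
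Let $n=1$, $m\ge5$, $A=(1,\varepsilon,\dots,\varepsilon)^T$ with $0<\varepsilon<1$, $x_0=1$ and $\beta=2$. With probability $2/m$ the block is $\{1\}$. Otherwise it has $m-1$ elements, one of which is $1$. As $\varepsilon\to0$,
\[
\E_0[\rho_0(\I_0)]\to1-\frac2m\cdot\frac{2+(m-2)(m-1)}{m}=-\frac{(m-2)(m-4)}{m^2}<0 .
\]
So Proposition \ref{prop}(iii) fails if arbitrary ties are allowed.
\end{example}

\begin{example}[The range condition]\label{ex:two}
Let $A$ consist of any number of stacked copies of the $2\times2$ identity, and take $x_0=(1,1)^T$ and $\eta=\beta_1=1$. For every sample the factor in \eqref{bound2} is $0$, whereas $\|e_1\|_2^2=1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Kac}
S.~Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Pol. Sci. Lett. A, 35, 355--357 (1937)

\bibitem{SV}
T.~Strohmer, R.~Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl., 15, 262--278 (2009)

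\bibitem{Agmon}
S.~Agmon, The relaxation method for linear inequalities, Canad. J. Math., 6, 382--392 (1954)

\bibitem{MS}
T.~S. Motzkin, I.~J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math., 6, 393--404 (1954)

\bibitem{Nutini}
J.~Nutini, B.~Sepehry, I.~Laradji, M.~Schmidt, H.~Koepke, A.~Virani, Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, arXiv:1612.07838 (2016)

\bibitem{HN}
J.~Haddock, D.~Needell, On Motzkin's method for inconsistent linear systems, BIT Numer. Math., 59, 387--401 (2019)

\bibitem{DHN}
J.~A. De~Loera, J.~Haddock, D.~Needell, A sampling Kaczmarz-Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput., 39, S66--S87 (2017)

\bibitem{HM}
J.~Haddock, A.~Ma, Greed works: an improved analysis of sampling Kaczmarz-Motzkin, SIAM J. Math. Data Sci., 3, 342--368 (2021)

\bibitem{ZL}
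Y.~J. Zhang, H.~Y. Li, Block sampling Kaczmarz-Motzkin methods for consistent linear systems, arXiv:2011.06688 (2020); journal version: Calcolo, 58, 39 (2021)

\bibitem{ZL2}
Y.~J. Zhang, H.~Y. Li, Randomized block subsampling Kaczmarz-Motzkin method, arXiv:2211.16682 (2022)

\bibitem{SHZX}
Y.~Su, D.~Han, Y.~Zeng, J.~Xie, On the convergence analysis of the greedy randomized Kaczmarz method, arXiv:2307.01988 (2023)

\bibitem{NT}
D.~Needell, J.~A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, Linear Algebra Appl., 441, 199--221 (2014)

\end{thebibliography}
\end{document}
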